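# Identification and Inference of Network Formation Games with Respondent-Specific Misclassification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A survey respondent who names few contacts may have few links, or may report them badly. This paper asks whether a single network can separate the two. We study the incomplete-information game of Candelaria and Ura (2023) with normal shocks that share a sender effect. Each respondent has her own false positive and false negative rates, which may depend on her preferences and her true links in an unknown way. The answer depends on the number of observed agent types. With two types, preferences are not identified. With three, they are point identified and root-$n$ estimable, and individual error rates can be recovered. With four, the two-step estimator that uses the true network can be reproduced to first order from the reported one. Its first stage cannot be so reproduced with three. We also show that, without false positives, a bounded number of names per respondent suffices for root-$n$ inference.

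*Keywords:* Misclassification, Network formation, Top-censoring, Incidental parameters

*JEL Codes:* C13, C31

## 1 Introduction

Errors in survey networks come from forgetfulness, fatigue, reticence and limits on the number of names. These affect some respondents more than others, and they are related to the network being measured. A cap on names, for example, affects only those with many links.

Candelaria and Ura (2023), hereafter CU, introduced link misclassification into the network formation game of Leung (2015). They characterize an outer identified set and build confidence sets by taking a union over the unknown error rates. Their model lets the preference shocks of one agent be correlated, but her error rates must be common constants or functions of observed covariates. They leave top-censoring open.

We ask what can be learned when the error rates are personal, unobserved and endogenous. This adds $2n$ unknown rates. A respondent's reported degree then says little about her true degree, and no second report of any link is available.

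Our approach uses the composition of her list. Misreporting applies one unknown affine map to her linking frequencies across receiver types, so ratios of differences of those frequencies are unaffected. Under normal shocks, these ratios reveal her propensity to link. The results depend on the number $S$ of types.

| Types | What one reported network delivers |
|---|---|
| $S=2$ | Any two games that rank the receiver types alike can generate the same data (Theorem 2). |
| $S=3$ | Point identification and root-$n$ inference, with a limit law free of the reporting rules (Theorems 1 and 3). Some first-order information is lost (Theorem 5). |
| $S\ge4$ | An estimator within $o_p(n^{-1/2})$ of Leung's estimator on the true network (Theorem 4). |

These results cover top-censoring at caps that grow with $n$. Theorem 6 treats a fixed cap.

The closest work on error rates relies on repeated measurement. Chang, Kolaczyk and Yao (2022) show that one noisy copy of an unrestricted network does not permit consistent estimation of subgraph densities, and they estimate two common rates from three replicates. Lewbel, Qu and Tang (2025) recover common or covariate-dependent rates from two measures, or from the two reports of an undirected link. Butts (2003) and Newman (2018) fit respondent-specific rates by comparing several reports on the same tie. We use one report per directed link and place no distribution on the rates.

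Sender effects in Leung's game are studied by Wu (2024), with correctly measured links. Gao, Li and Xu (2026) study unobserved heterogeneity in a related strategic model. On top-censoring, Hoff et al. (2013) give a likelihood for ranked nominations in a probit model, and Griffith (2022) studies peer effects when the order of the names is irrelevant.

Two of our ideas are borrowed. Identification of misclassification through the shape of the link function goes back to Hausman, Abrevaya and Scott-Morton (1998). Expansions in the noise of individual frequencies are standard in long panels (Hahn and Newey, 2004). To our knowledge, the thresholds in $S$ and the equivalence with the true-network estimator are new.

Section 2 sets out the model. Sections 3 and 4 treat identification and inference, Section 5 treats fixed caps, and Section 6 concludes. Proofs are in the appendix.

## 2 Network Formation Game with Respondent-Specific Misclassification

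There are $n$ agents, and $G^*$ is the true directed network. As in CU, agent $i$ privately observes $\varepsilon_i=(\varepsilon_{ij})_{j\neq i}$ and chooses her links to maximize the expectation of
$$
\frac1n\sum_{j}G^*_{ij}\Big[\Big(G^*_{ji},\ \frac1n\sum_{k\ne i}G^*_{kj},\ \frac1n\sum_{k\ne i,j}G^*_{ki}G^*_{kj},\ X_{ij}'\Big)\beta+\varepsilon_{ij}\Big].
$$
Write $\beta=(\beta_1,\beta_2,\beta_3,\beta_X')'$.

**Assumption 1.**

(i) Agent $i$ has an observed type $s_i\in\{1,\dots,S\}$, and $X_{ij}=x_{s_is_j}$. The number $n_s$ of agents of type $s$ satisfies $n_s/n\to\pi_s>0$.

(ii) $\varepsilon_{ij}=\sqrt\tau\,W_i+\sqrt{1-\tau}\,\eta_{ij}$, where all $W_i$ and $\eta_{ij}$ are independent standard normal and $\tau\in(0,1)$ is unknown.

(iii) The agents play a symmetric equilibrium, so beliefs about a pair depend only on its types.

Condition (ii) specializes CU's assumption of standard normal shocks that may be correlated within a sender. All probabilities are conditional on the types and on the equilibrium played. The parameters and the equilibrium may vary with $n$.

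By Lemma 1 of CU, $G^*_{ij}=1\{u_{s_is_j}+\varepsilon_{ij}\ge0\}$, where $u_{st}$ is the expected value of the regressors times $\beta$. Put
$$
a_{st}=\frac{u_{st}}{\sqrt{1-\tau}},\qquad b=\sqrt{\frac{\tau}{1-\tau}},\qquad \theta_s=(a_{s1},\dots,a_{sS},b).
$$
Given $W_i$, agent $i$ forms her links independently. She links to an agent of type $t$ with probability
$$
q_{it}=\Phi(a_{s_it}+bW_i).
$$
Define $P_{st}=\Phi(u_{st})$ and $Q_{r,st}=E[\Phi(a_{rs}+bW)\Phi(a_{rt}+bW)]$. Let $Z$ be the matrix with the $S^2$ rows
$$
Z_{st}'=\Big(P_{ts},\ \sum_r\frac{n_r}{n}P_{rt},\ \sum_r\frac{n_r}{n}Q_{r,st},\ x_{st}'\Big).\tag{1}
$$

**Assumption 2.**

(i) Each $\theta_s$ converges to an interior point of a known compact set $\Theta$, on which $b>0$ and the $S$ indices are distinct.

(ii) The limit of $Z$ has full column rank.

Condition (ii) is the usual rank condition for this game.

**Lemma 1.** *Under Assumptions 1 and 2, $\beta=\mathcal B(\theta_1,\dots,\theta_S)+O(n^{-1})$, where $\mathcal B=(Z'Z)^{-1}Z'u$ is a known smooth function of the $\theta_s$ and the type shares.*

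The researcher observes a reported network $G$, with rows $G_i$.

**Assumption 3.** There are random variables $\rho_{0i},\rho_{1i}\ge0$ with $\lambda_i=1-\rho_{0i}-\rho_{1i}>0$ such that the following hold.

(i) The vectors $(W_i,\varepsilon_i,\rho_{0i},\rho_{1i},G_i)$ are independent across $i$.

(ii) Given $\mathcal F_i=\sigma(W_i,\varepsilon_i,\rho_{0i},\rho_{1i})$, the reports $G_{ij}$, $j\neq i$, are independent or negatively associated, and
$$\Pr(G_{ij}=1\mid\mathcal F_i)=\rho_{0i}+\lambda_iG^*_{ij}.$$

(iii) For some $\delta>0$, $\kappa\ge0$ and $n^\delta\le m_n\le n$,
$$m_i:=\frac{n\lambda_i^2}{1-\rho_{1i}}\ge m_ne^{-\kappa W_i^2}.$$

The rates may depend on $W_i$, on the whole true row, and on unobserved traits. They need not be identically distributed. The substantive restriction is that a respondent's errors do not favor particular receivers.

Condition (iii) asks that reports carry some signal, and the researcher need not know $m_n$. If $\lambda_i$ is bounded away from zero, as with CU's common rates, then $m_n$ is of order $n$.

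Top-censoring is also covered. Suppose that a respondent with $D_i$ true links names $\min(K_n,D_i)$ of them at random. Then $\rho_{0i}=0$ and $\lambda_i=\min(1,K_n/D_i)$, so we can take $m_n=K_n$. Sampling without replacement produces negatively associated indicators (Joag-Dev and Proschan, 1983).

Let $\hat p_{it}$ and $q^*_{it}$ be the shares of the other type-$t$ agents whom $i$ names and to whom she truly links, respectively. Put $p_{it}=\rho_{0i}+\lambda_iq_{it}$ and $\nu_i=(\hat p_i-p_i)/\lambda_i$. Throughout, $c$ and $C$ are positive constants that may change between lines.

**Lemma 2.** *Under Assumptions 1 and 3,*
$$
\hat p_{it}=\rho_{0i}+\lambda_i(q_{it}+\nu_{it}),\qquad E[\nu_i\mid W_i]=0,\qquad E[\|\nu_i\|^2\mid W_i]\le Ce^{\kappa W_i^2}/m_n .
$$

## 3 Identification Analysis

Fix a sender type $s$ and drop it from the notation. Label the receiver types so that $a_1<\dots<a_S$; Lemma 4 shows that the data reveal this order. Call $d_t=a_{t+1}-a_t$ the *gaps*.

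For an increasing vector $p$, define
$$
\mathcal R_t(p)=\log\frac{p_{t+1}-p_t}{p_{t+2}-p_{t+1}},\qquad t=1,\dots,S-2.
$$
The map $\mathcal R$ is invariant under increasing affine transformations. Hence $\mathcal R(\hat p_i)=\mathcal R(q_i+\nu_i)$, which is a noisy measurement of $R_i:=\mathcal R(q_i)$. The law of $R_i$ does not involve the reporting rule, and Lemma 5 shows that it is estimable.

With $z_t=a_t+\xi$, write
$$
\Delta_t=\Phi(z_{t+1})-\Phi(z_t),\qquad R_t(\xi;a)=\log(\Delta_t/\Delta_{t+1}),
$$
so that $R_i=R(bW_i;a)$. Also write
$$
A_t=\tfrac12(z_{t+1}^2-z_t^2)=d_t\xi+\tfrac12(a_{t+1}^2-a_t^2).
$$

**Lemma 3.** *The following hold uniformly over compact sets of increasing vectors $a$.*

*(i) $c\le\partial_\xi R_t\le C$, $\|\nabla_aR_t\|\le C(1+|\xi|)$, and $\Delta_t\ge e^{-C(1+\xi^2)}$. The first derivatives of $\partial_\xi R_t$ are bounded.*

*(ii) $R_t=A_t+e_t$ as $\xi\to+\infty$, and $R_t=A_{t+1}+e_t$ as $\xi\to-\infty$. In both cases $|e_t|+\|\nabla_ae_t\|=O(|\xi|^{-1})$ and $\partial_\xi e_t=O(\xi^{-2})$.*

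By part (i), each ratio is strictly increasing in the sender effect. Let $a(d)=(0,d_1,d_1+d_2,\dots)$, and let $\zeta(r;d)$ solve $R_1(\zeta;a(d))=r$. Then
$$\zeta_i:=a_1+bW_i=\zeta(R_{i1};d).$$
When $S\ge4$, the other ratios lie on a curve that depends only on the gaps:
$$
(R_{i2},\dots,R_{i,S-2})=\Gamma(R_{i1};d),\qquad \Gamma(r;d)=\big(R_t(\zeta(r;d);a(d))\big)_{t=2}^{S-2}.
$$

**Theorem 1.** *(i) Let $S\ge3$. The marginal densities of $R_{i1},\dots,R_{i,S-2}$ on $(-1,1)$ determine $\theta=(a,b)$. If their derivatives in a direction $\dot\theta$ vanish on $(-1,1)$, then $\dot\theta=0$.*

*(ii) Let $S\ge4$. The restriction of $\Gamma(\cdot\,;d)$ to $(-1,1)$ determines $d$. If its derivative in a direction $\dot d$ vanishes there, then $\dot d=0$.*

With Lemma 1, part (i) gives global point identification of $(\beta,\tau)$. The window $(-1,1)$ can be replaced by any open interval, so no data from the tails are needed.

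Part (ii) explains the role of the fourth type. It identifies the gaps from an exact relation that holds for every respondent, and so the sampling variation in $W_i$ does not limit their precision.

The next result shows that three types are necessary.

**Theorem 2.** *Let $S=2$. Consider two games with the same type profile that satisfy Assumptions 1 and 2(i). Suppose that $u_{s2}-u_{s1}$ has the same sign in both games for each $s$. Then there are reporting rules, satisfying Assumption 3 with $m_n=cn$, under which $G$ has the same distribution in the two games for all large $n$.*

For example, in a model without network effects, $\beta_X$ and $2\beta_X$ cannot be distinguished, although the true network would distinguish them.

## 4 Inference

Respondents with extreme $W_i$ link to almost everyone or almost no one, and their ratios are mostly noise. We remove them with a screen. Set $I_i=1$ if
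$$
\big|\sqrt{\hat p_{it}}-\sqrt{\hat p_{it'}}\big|\ge n^{-1/2}\log n\quad\text{for all }t\ne t',
$$
and $I_i=0$ otherwise. When $I_i=1$, let $\hat R_i$ be $\mathcal R$ applied to the sorted vector $\hat p_i$. Below, $\mathbb E_n$ denotes the average over all $n_s$ senders of type $s$, including those screened out.

### 4.1 Root-$n$ Inference with Three Types

Let $g(r)=(1-r^2)_+^3$. Define the $\ell^2$-valued functions
$$
\psi(r)=\big(2^{-k}g(r_t)r_t^k\big)_{k\ge0,\ t\le S-2},\qquad H(\theta)=E\,\psi(R(bW;a)).
$$
For each sender type, let $\tilde\theta_s$ minimize $\|\mathbb E_n[I_i\psi(\hat R_i)]-H(\theta)\|$ over the correctly ordered part of $\Theta$. Set $\tilde\beta=\mathcal B(\tilde\theta_1,\dots,\tilde\theta_S)$.

To estimate a respondent's error rates, solve $R_1(\tilde\xi_i;\tilde a)=\hat R_{i1}$ and put $\tilde q_{it}=\Phi(\tilde a_t+\tilde\xi_i)$. Then solve $\hat p_{it}=\tilde\rho_{0i}+\tilde\lambda_i\tilde q_{it}$ for $t=1,S$, and put $\tilde\rho_{1i}=1-\tilde\rho_{0i}-\tilde\lambda_i$.

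**Theorem 3.** *Let $S\ge3$ and let Assumptions 1–3 hold. Then $\tilde\beta-\beta=O_p(n^{-1/2}+m_n^{-1})$. If also $m_n/\sqrt n\to\infty$, then:*

*(i) $\sqrt n(\tilde\beta-\beta)\to_dN(0,V)$, where $V$ is a known continuous function of the limits of $(\theta_1,\dots,\theta_S)$ and of $\pi$.*

*(ii) For every fixed $L$,*
$$\max_{i:|W_i|\le L}\big(|\tilde\rho_{0i}-\rho_{0i}|+|\tilde\rho_{1i}-\rho_{1i}|\big)=O_p\big(\sqrt{\log n/n}\big).$$

The variance does not depend on how respondents misreport. Plugging the estimates into $V$ gives Wald intervals for any contrast with positive variance. No prior bounds on the error rates and no union over them are needed.

### 4.2 Reproducing the True-Network Estimator with Four Types

A researcher who saw $G^*$ could compute
$$
P^*_{st}=\frac1{n_s}\sum_{i:s_i=s}q^*_{it},\qquad Q^*_{r,st}=\frac1{n_r}\sum_{i:s_i=r}q^*_{is}q^*_{it}.
$$
Up to $O(n^{-1})$ terms from excluded self-links, Leung's estimator on type cells substitutes these into (1). It then maximizes the probit quasi-likelihood
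$$
\sum_{s,t}n_sn_t\big\{P^*_{st}\log\Phi(Z_{st}'\beta)+(1-P^*_{st})\log\Phi(-Z_{st}'\beta)\big\}.
$$
Denote the result by $\hat\beta^*=\mathcal L(P^*,Q^*)$. We construct feasible substitutes for $(P^*,Q^*)$.

First, fit the curve. Let $\hat d$ minimize
$$
\mathbb E_n\Big[I_i\,g(\hat R_{i1})\,\big\|(\hat R_{i2},\dots,\hat R_{i,S-2})-\Gamma(\hat R_{i1};d)\big\|^2\Big]
$$
over the gaps allowed by $\Theta$.

Second, let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $L_n=(\log n)^{1/4}$ and $\chi_n=\chi(\cdot/L_n)$. For a function $h$, define
$$
\hat T(h)=\mathbb E_n\big[I_i\,(h\chi_n)(\zeta(\hat R_{i1};\hat d))\big]+\int\big(h(1-\chi_n)\big)(\tilde a_1+\tilde bw)\,\phi(w)\,dw .
$$
This measures the central respondents individually and imputes the contribution of the extreme ones.

Finally, let $\hat h_t(z)=\Phi(z+a_t(\hat d))$. For sender type $s$, set $\hat P_{st}=\hat T(\hat h_t)$ and $\hat Q_{s,tt'}=\hat T(\hat h_t\hat h_{t'})$. Let $\hat\beta=\mathcal L(\hat P,\hat Q)$.

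**Theorem 4.** *Let $S\ge4$ and let Assumptions 1–3 hold. Then $\hat d-d=O_p(m_n^{-1})$. If also $m_n\ge n^{1/2+\delta'}$ for some $\delta'>0$, then:*

*(i) $\hat T(h)-\mathbb E_nh(\zeta_i)=o_p(n^{-1/2})$ whenever $h$, $h'$ and $h''$ are continuous and polynomially bounded.*

*(ii) $\hat P-P^*$, $\hat Q-Q^*$ and $\hat\beta-\hat\beta^*$ are all $o_p(n^{-1/2})$.*

Thus $2n$ unknown, endogenous error rates cost nothing to first order relative to the true-network estimator. Taking $h(z)=z$ and $h(z)=z^2$ also reproduces the maximum likelihood estimator of $(a_1,b)$ for a researcher who knows the gaps and observes every $\zeta_i$.

Theorem 4 allows the parameters to drift with $n$. The next result shows that, in this sense, it fails with three types.

**Theorem 5.** *Let $S=3$. Take any sequence of games satisfying Assumptions 1 and 2(i), with $\beta_3=0$ and $\tau$ fixed. There is a second sequence with the same $\beta$ and $u$ and with $\tau_n=\tau+O(n^{-1/2})$, and there are reporting rules for both satisfying Assumption 3 with $m_n=cn$, with the following property. For each sender type $s$, no statistic of $G$ estimates $P^*_{s3}-P^*_{s1}$ with error $o_p(n^{-1/2})$ along both sequences. The same holds for the gap $d_1$.*

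When $m_n$ is of order $n$, the fourth type therefore improves the attainable rate for the gaps from $n^{-1/2}$ to $n^{-1}$.

## 5 Top-Censoring at a Fixed Cap

Under a fixed cap, no individual frequency can be estimated consistently. The types of a respondent's names still reveal moments of the law of her linking probabilities, and finitely many moments suffice.

**Theorem 6.** *Let $S\ge3$ and let Assumptions 1 and 2 hold. There is a finite $K$, depending only on $\Theta$ and $\pi$, with the following property. Suppose that respondents report independently, and that each reports at least $\min(K,D_i)$ of her $D_i$ true links and no false links. The length of her list may otherwise depend on her shocks arbitrarily. Given its length and her shocks, the list is a uniformly drawn subset of her true links. Then $\beta$ has a root-$n$ consistent and asymptotically normal estimator.*

The estimator uses at most $nK$ names, although the true network has order $n^2$ links. The proof does not give an explicit value of $K$.

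## 6 Conclusion

In this game, a single report of each link separates linking behavior from reporting behavior. Three types are necessary and sufficient for identification. Four are necessary and sufficient for reproducing the true-network link frequencies to first order.

The results rely on normal shocks with a nondegenerate sender effect, and on errors that are neutral across receivers. They do not cover respondents who name their most valuable links first. They also require a dense true network, so they do not apply directly to the sparse lending network studied by CU.

## Appendix A: Proofs

We use one external inequality. Let $\hat p$ be the average of $N$ independent or negatively associated Bernoulli variables, and let $\bar p=E\hat p$. Then
$$
\operatorname{Var}(\hat p)\le\frac{\bar p}{N},\qquad \Pr(|\hat p-\bar p|\ge x)\le2\exp\Big(-\frac{Nx^2}{2\bar p+2x/3}\Big).\tag{2}
$$
This is Bernstein's inequality, which extends to negatively associated variables by Shao (2000). A dot denotes a directional derivative in the parameters.

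### A.1 Proofs of Lemmas in Sections 2 and 3

*Proof of Lemma 1.* For distinct $i,j,k$, we have $EG^*_{ij}=P_{s_is_j}$ and $E[G^*_{ki}G^*_{kj}]=Q_{s_k,s_is_j}$. The equilibrium beliefs therefore differ from the first three entries of (1) by $O(n^{-1})$, and $u=(Z+O(n^{-1}))\beta$. The rank condition implies that $\beta$ is bounded and that $\beta=(Z'Z)^{-1}Z'u+O(n^{-1})$. Finally, $u_{st}=a_{st}/\sqrt{1+b^2}$, $P_{st}$ and $Q_{s,tt'}$ are smooth functions of $\theta_s$. ∎

*Proof of Lemma 2.* Put $\bar p_{it}=\rho_{0i}+\lambda_iq^*_{it}\le1-\rho_{1i}$. Then
$$\nu_{it}=(\hat p_{it}-\bar p_{it})/\lambda_i+(q^*_{it}-q_{it}).$$
Given $\mathcal F_i$, the first term has mean zero and, by (2), variance at most $C/m_i$. Given $W_i$, the second has mean zero and variance at most $C/n$. Assumption 3(iii) completes the proof. ∎

*Proof of Lemma 3.* We begin with (ii). As $\xi\to+\infty$, we have $\Delta_t=(1-\Phi(z_t))(1+O(e^{-c\xi}))$. The expansion $\phi(z)/(1-\Phi(z))=z+z^{-1}+O(z^{-3})$ gives
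$$
\log\Delta_t=-\tfrac12z_t^2-\log z_t-\tfrac12\log2\pi+O(\xi^{-2}),
$$
$$
\partial_{z_t}\log\Delta_t=-z_t-z_t^{-1}+O(\xi^{-3}),\qquad \partial_{z_{t+1}}\log\Delta_t=O(\xi e^{-c\xi}).
$$
Subtract the same expressions for $t+1$, and use $z_{t+1}^{-1}-z_t^{-1}=O(\xi^{-2})$ for the $\xi$-derivative. This proves the claim at $+\infty$. At $-\infty$, the same calculation applies with $|z_{t+1}|$ in place of $z_t$.

For (i), let $\mu_t$ be the mean of a standard normal variable conditioned to lie in $(z_t,z_{t+1})$. Since $\partial_\xi\log\Delta_t=-\mu_t$, we have $\partial_\xi R_t=\mu_{t+1}-\mu_t>0$. This function is continuous and has positive limits by (ii), so it lies in $[c,C]$.

The derivatives of $\mu_t$ in its two endpoints are nonnegative, and they sum to one minus the conditional variance. They are therefore bounded. The bound on $\nabla_aR_t$ follows from (ii) and continuity. Lastly, $\Delta_t\ge d_t\min\{\phi(z_t),\phi(z_{t+1})\}$. ∎

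### A.2 Proof of Theorem 1

*Part (i).* Let $w_t(r;\theta)$ be the inverse of $w\mapsto R_t(bw;a)$. The distribution function of $R_{it}$ is $F_t=\Phi(w_t)$, which is real analytic in $(r,\theta)$. Its density on $(-1,1)$ therefore determines it everywhere, and hence determines $w\mapsto R_t(bw;a)$.

By Lemma 3(ii), the asymptotes of these functions give
$$
\alpha_t=bd_t,\qquad \gamma_t=\tfrac12(a_{t+1}^2-a_t^2),\qquad t=1,\dots,S-1 .
$$
Since $\gamma_t/\alpha_t=(a_t+a_{t+1})/(2b)$,
$$
b^2=\frac{\alpha_1+\alpha_2}{2(\gamma_2/\alpha_2-\gamma_1/\alpha_1)},\qquad d_t=\frac{\alpha_t}{b},\qquad a_1=\frac{\gamma_1}{d_1}-\frac{d_1}2.\tag{3}
$$
Thus $\theta$ is determined.

Now suppose the derivatives of the densities vanish on $(-1,1)$. By analyticity they vanish everywhere, so $\dot F_t=\phi(w_t)\dot w_t$ is constant in $r$. Lemma 3(i) gives $\dot w_t=O(1+|w_t|)$, so the constant is zero.

Hence $\dot w_t\equiv0$, and the derivative of $R_t(bw;a)$ vanishes at each fixed $w$. Lemma 3(ii) then gives $\dot\alpha_tw+\dot\gamma_t=O(|w|^{-1})$ in at least one tail, for each $t\le S-1$. So $\dot\alpha=\dot\gamma=0$. Since (3) is a smooth left inverse, $\dot\theta=0$.

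*Part (ii).* The function $\Gamma$ is analytic, so its restriction determines the whole curve. We have the exact identity
$$
A_{t+1}=\sigma_tA_t+\iota_t,\qquad \sigma_t=\frac{d_{t+1}}{d_t},\qquad \iota_t=\tfrac12\sigma_t(1+\sigma_t)d_t^2.\tag{4}
$$
The pair $(\sigma_t,\iota_t)$ determines $(d_t,d_{t+1})$ smoothly.

By Lemma 3(ii), the asymptote at $+\infty$ gives $(\sigma_t,\iota_t)$ for $1\le t\le S-3$. The asymptote at $-\infty$ gives it for $2\le t\le S-2$. As $S\ge4$, these ranges cover every $t\le S-2$, so $d$ is determined.

If $\dot\Gamma$ vanishes on $(-1,1)$, it vanishes everywhere. Holding $r$ fixed, every total derivative $\dot R_t$ is then zero. Lemma 3(i) gives $\dot\zeta=O(1+|\zeta|)$, so Lemma 3(ii) gives $\dot e_t\to0$ in both tails.

For each $t\le S-2$, it follows that $\dot A_t$ and $\dot A_{t+1}$ both tend to zero in one tail. Differentiating (4) gives $\dot\sigma_tA_t+\dot\iota_t\to0$ there, while $|A_t|\to\infty$. Hence $\dot\sigma_t=\dot\iota_t=0$ and $\dot d=0$. ∎

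### A.3 Proof of Theorem 2

The following construction is also used for Theorem 5. Let $\Delta=q_S-q_1$ and take $0<\underline\Delta\le\Delta$. Let errors be conditionally independent, with
$$
\lambda=\frac{\underline\Delta}{2\Delta},\qquad\rho_0=\tfrac12-\lambda q_1,\qquad\rho_1=\tfrac12-\lambda(1-q_1).\tag{5}
$$
Both rates lie in $[0,\frac12]$. If $\underline\Delta$ is a function of $W_i$, then given $W_i$ the reports are independent Bernoulli variables with means
$$
p_t=\frac12+\frac{\underline\Delta}{2}\,\frac{q_t-q_1}{q_S-q_1}.\tag{6}
$$
Moreover, $m_i\ge n\underline\Delta^2/4$.

For $S=2$, let $\underline\Delta(w)$ be the smaller of the two games' values of $\Delta$ at $W_i=w$. Then (6) is the same function of $w$ in both games, so the laws of $G$ agree. Lemma 3(i) gives $\underline\Delta(w)\ge e^{-C(1+w^2)}$, which verifies Assumption 3(iii) with $m_n=cn$. ∎

### A.4 Proof of Theorem 3

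Write $\ell=\log n$. In the next two lemmas, $L$ may depend on $n$, with $1\le L\le C\ell^{1/4}$. Note that $e^{CL^2}=n^{o(1)}$.

**Lemma 4.** *There are events $\mathcal E_n$ with $\Pr(\mathcal E_n)\to1$ on which the following hold for large $n$.*

*(a) If $I_i=1$, then $\hat p_i$ is ordered as $a$ is, and $\|\hat R_i-R_i\|\le C\ell^{-1/2}$.*

*(b) If $|W_i|\le L$, then $I_i=1$ and $\|\nu_i\|\le n^{-\delta/3}$.*

*Proof.* By (2) and a union bound, with probability tending to one,
$$|\hat p_{it}-\bar p_{it}|\le C\big(\sqrt{\bar p_{it}\ell/n}+\ell/n\big)\quad\text{for all }i,t.$$
The same bound holds for the pair $(q^*_{it},q_{it})$. We use the inequalities
$$
|\sqrt x-\sqrt y|\le\min\Big\{\frac{|x-y|}{\sqrt y},\sqrt{|x-y|}\Big\},\qquad
\big|\sqrt{\rho_0+\lambda x}-\sqrt{\rho_0+\lambda y}\big|\le|\sqrt x-\sqrt y|.
$$
They yield
$$
\max_{i,t}\big|\sqrt{\hat p_{it}}-\sqrt{p_{it}}\big|\le C\sqrt{\ell/n}.\tag{7}
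$$
Let $\mathcal E_n$ be the event (7).

If $I_i=1$, both $|\sqrt{\hat p_{it}}\pm\sqrt{\hat p_{it'}}|$ are at least $\ell/\sqrt n$. By (7), each has relative error $O(\ell^{-1/2})$. Multiplying gives
$$\frac{\hat p_{it}-\hat p_{it'}}{p_{it}-p_{it'}}=1+O(\ell^{-1/2}),$$
which proves (a).

If $|W_i|\le L$, then $|q_{it}-q_{it'}|\ge e^{-CL^2}$ and $m_i\ge n^{\delta-o(1)}$. Since $p_{it}\le1-\rho_{1i}$,
$$
\big|\sqrt{p_{it}}-\sqrt{p_{it'}}\big|\ge\tfrac12|q_{it}-q_{it'}|\sqrt{m_i/n}\gg\ell/\sqrt n .
$$
So $I_i=1$. Also $n(1-\rho_{1i})\ge m_i\ge\ell$, so (7) gives $\|\nu_i\|\le C\sqrt{\ell/m_i}\le n^{-\delta/3}$. ∎

With probability tending to one, each sender type has a member with $|W_i|\le1$. Lemma 4 then shows that the data reveal the order of the receiver types.

**Lemma 5.** *Let $f$ be a nonrandom $C^2$ function with values in a Hilbert space. Suppose that, for some $t$, $f(r)=0$ whenever $|r_t|>L$. Suppose also that $f$ and its first two derivatives are bounded by $B$ within distance one of the curve $R(\cdot\,;a)$. Then*
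$$
\mathbb E_n[I_if(\hat R_i)]-\mathbb E_nf(R_i)=O_p\big(Be^{CL^2}/m_n\big).
$$

*Proof.* By Lemma 3(i), $|R_{it}|\le L+1$ implies $|W_i|\le C_0L$. On $\mathcal E_n$, Lemma 4(a) therefore shows that both summands vanish when $|W_i|>C_0L$.

For the remaining $i$, Lemma 4 gives $I_i=1$ and $\hat R_i=\mathcal R(q_i+\nu_i)$. The successive differences of $q_i$ are at least $e^{-CL^2}\gg\|\nu_i\|$. Taylor's theorem gives
$$
f(\hat R_i)-f(R_i)=J_i\nu_i+O\big(Be^{CL^2}\|\nu_i\|^2\big),
$$
where $J_i$ is a function of $W_i$ with $\|J_i\|\le Be^{CL^2}$.

We bound the two resulting averages without restricting to $\mathcal E_n$. By Lemma 2, the variables $1\{|W_i|\le C_0L\}J_i\nu_i$ are independent and have mean zero. Their average is $O_p(Be^{CL^2}(nm_n)^{-1/2})$. The average of the quadratic bounds has expectation $O(Be^{CL^2}/m_n)$. Since $m_n\le n$, the result follows. ∎

**Lemma 6.** *Let $H_n$ and $H$ take values in a Hilbert space, with $H_n\to H$ in $C^1$ near $\Theta$. Suppose that $H$ is one-to-one on $\Theta$, and that $\theta_n$ converges to an interior point at which the derivative $J$ of $H$ is one-to-one. If $v_n=\hat H-H_n(\theta_n)=o_p(1)$, then any minimizer $\tilde\theta$ of $\|\hat H-H_n(\cdot)\|$ over $\Theta$ satisfies*
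$$\tilde\theta-\theta_n=(J^*J)^{-1}J^*v_n+o_p(\|v_n\|).$$

*Proof.* We have $\|H_n(\tilde\theta)-H_n(\theta_n)\|\le2\|v_n\|$, so compactness and injectivity give consistency. The first-order condition is
$$DH_n(\tilde\theta)^*\{v_n-\bar J(\tilde\theta-\theta_n)\}=0,$$
where $\bar J$ is the average derivative along the segment from $\theta_n$ to $\tilde\theta$. Both $DH_n(\tilde\theta)$ and $\bar J$ converge in probability to $J$. ∎

*Proof of Theorem 3.* A continuous function on $[-1,1]$ that is orthogonal to every $g(r)r^k$ is zero. Theorem 1(i) therefore shows that $H$ and its derivative are one-to-one.

Lemma 5 with $L=1$, applied for each $t$, gives
$$v_n=\mathbb E_n\psi(R_i)-H(\theta)+O_p(m_n^{-1}).$$
Lemmas 6 and 1 now give the stated rate. If $m_n/\sqrt n\to\infty$, then
$$
\tilde\theta_s-\theta_s=\mathbb E_n\varphi_s(R_i)+o_p(n^{-1/2}),\qquad\varphi_s=(J^*J)^{-1}J^*\{\psi-H(\theta_s)\}.
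$$
The summands are bounded, centered and independent, also across sender types. The central limit theorem and the delta method give (i), with
$$
V=\sum_s\pi_s^{-1}\,\frac{\partial\mathcal B}{\partial\theta_s'}\operatorname{Var}(\varphi_s)\Big(\frac{\partial\mathcal B}{\partial\theta_s'}\Big)'.
$$

For (ii), Lemma 4 gives $\|\tilde q_i-q_i\|\le C(\|\nu_i\|+\|\tilde\theta-\theta\|)$ uniformly over $|W_i|\le L$. By (7), $\lambda_i\|\nu_i\|=\|\hat p_i-p_i\|\le C\sqrt{\ell/n}$. Hence, uniformly,
$$\hat p_{it}-\rho_{0i}-\lambda_i\tilde q_{it}=O_p(\sqrt{\ell/n}).$$
Since $\tilde q_{iS}-\tilde q_{i1}$ is bounded away from zero, solving the two equations proves (ii). ∎

### A.5 Proof of Theorem 4

*Gaps.* Let $d^0$ be the limit of the true gaps. By Lemma 4 and the uniform law of large numbers, the criterion and its first two derivatives converge uniformly in the candidate value $d'$. The limit criterion is
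$$
E\big[g(R_{1})\,\|\Gamma(R_{1};d^0)-\Gamma(R_{1};d')\|^2\big],
$$
where $R_1$ has the limiting law of $R_{i1}$. By Theorem 1(ii), it is uniquely minimized at $d^0$ and has a positive definite Hessian there.

The gradient of the sample criterion at the true $d$ is $\mathbb E_n[I_if(\hat R_i)]$, where
$$
f(r)=-2g(r_1)\,\partial_d\Gamma(r_1;d)'\{(r_2,\dots,r_{S-2})'-\Gamma(r_1;d)\}.
$$
Since $f(R_i)=0$ for every $i$, Lemma 5 shows that this gradient is $O_p(m_n^{-1})$. A mean value expansion gives $\hat d-d=O_p(m_n^{-1})$.

*Part (i).* By Lemma 3(i), the function $f_d(r)=(h\chi_n)(\zeta(r_1;d))$ vanishes for $|r_1|>CL_n$. Its first two derivatives in $r$ and its first derivative in $d$ are bounded by a power of $L_n$.

Replacing $\hat d$ by $d$ and applying Lemma 5 gives
$$
\mathbb E_n[I_if_{\hat d}(\hat R_i)]=\mathbb E_n(h\chi_n)(\zeta_i)+O_p(e^{CL_n^2}/m_n).
$$
The remainder is $o_p(n^{-1/2})$.

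Next put $k_n=h(1-\chi_n)$ and $N_n(\theta)=Ek_n(a_1+bW)$. The function $k_n$ vanishes on $[-L_n,L_n]$, and $k_n$ and $k_n'$ are polynomially bounded uniformly in $n$. Hence
$$\sup_\Theta\|\nabla N_n\|\to0,\qquad\operatorname{Var}k_n(\zeta_i)\to0.$$
Since $\tilde\theta-\theta=O_p(n^{-1/2})$, both $N_n(\tilde\theta)-N_n(\theta)$ and $N_n(\theta)-\mathbb E_nk_n(\zeta_i)$ are $o_p(n^{-1/2})$. Adding the two parts of $\hat T(h)$ proves (i). The argument also allows $h$ to vary with $n$ under common bounds.

*Part (ii).* Let $h_t(z)=\Phi(z+a_t(d))$, so that $h_t(\zeta_i)=q_{it}$. We have $|\hat T(h)-\hat T(\bar h)|\le2\|h-\bar h\|_\infty$, so replacing $\hat h_t$ by $h_t$ costs $O_p(m_n^{-1})$. By (i),
$$\hat P_{st}=\mathbb E_nq_{it}+o_p(n^{-1/2}),\qquad \hat Q_{s,tt'}=\mathbb E_n[q_{it}q_{it'}]+o_p(n^{-1/2}).$$

Given $W_i$, the variables $q^*_{it}-q_{it}$ and $q^*_{it}q^*_{it'}-q_{it}q_{it'}$ have mean $O(n^{-1})$ and variance $O(n^{-1})$. They are independent across $i$, so their averages are $O_p(n^{-1})$. This proves the claims for $\hat P$ and $\hat Q$.

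Under the rank condition, the probit criterion has a negative definite Hessian. The implicit function theorem makes $\mathcal L$ smooth near the limit of $(P,Q)$, and the claim for $\hat\beta$ follows. ∎

### A.6 Proof of Theorem 5

When $\beta_3=0$, the equilibrium equations for $u$ do not involve $\tau$. We may therefore hold $\beta$ and $u$ fixed along the path
$$b_\epsilon=b+\epsilon,\qquad a_\epsilon=u\sqrt{1+b_\epsilon^2}.$$
Along it, $\dot d_t=c_0d_t$ with $c_0=b/(1+b^2)>0$. The second game uses $\epsilon=\epsilon_n=k/\sqrt n$ for a small constant $k>0$.

*Step 1: the two experiments are close.* The scalar $R_i$ has density
$$\frac{\phi(w)}{b_\epsilon\,\partial_\xi R_1(b_\epsilon w;a_\epsilon)},\qquad w=w_1(r;\theta_\epsilon).$$
By Lemma 3(i), its score in $\epsilon$ is $O(1+w^2)$, so the Fisher information is bounded. The squared Hellinger distance between the two laws of $R_i$ is thus $O(k^2/n)$. For small $k$, the two laws of $(R_1,\dots,R_n)$ are within total variation distance $1/2$.

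Let $\Delta(r;\epsilon)$ be the value of $q_3-q_1$ when $R_i=r$. Apply (5) in both games with
$$\underline\Delta(r)=\min\{\Delta(r;0),\Delta(r;\epsilon_n)\}.$$
Lemma 3(i) shows that $1+|r|$ and $1+|w|$ are comparable in each game, so Assumption 3(iii) holds with $m_n=cn$.

The ratio in (6) depends only on $r$. Hence $G_i$ has the same conditional law given $R_i$ in both games, and the joint laws of $(R_i,G_i)_{i\le n}$ are also within distance $1/2$. The two values of $d_1$ differ by exact order $n^{-1/2}$, which proves the claim about the gap.

*Step 2: $\dot\Delta(r;0)>0$ for every $r$.* Holding $r$ fixed holds $(q_2-q_1)/(q_3-q_1)$ fixed. So $\dot q_t$ is affine in $q_t$, say
$$\dot q_t=\alpha(1-q_t)+\alpha'q_t,\qquad t=1,2,3.$$
Let $M(z)=(1-\Phi(z))/\phi(z)=\int_0^\infty e^{-zx-x^2/2}dx$. This function is strictly decreasing and strictly convex, and
$$\dot z_t=\alpha M(z_t)+\alpha'M(-z_t).$$
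We also have $\dot z_{t+1}-\dot z_t=c_0(z_{t+1}-z_t)$. Thus $\alpha M(z)+\alpha'M(-z)$ agrees with a strictly increasing affine function at three points.

If $\alpha\alpha'\ge0$, that function is zero, strictly convex or strictly concave, and each case is impossible. If $\alpha>0>\alpha'$, it is decreasing, which is also impossible. Hence $\alpha<0<\alpha'$, and $\dot\Delta=(\alpha'-\alpha)\Delta>0$.

*Step 3: the targets are separated.* In the game indexed by $\epsilon$,
$$P^*_{s3}-P^*_{s1}=\mathbb E_n\Delta(R_i;\epsilon)+O_p(n^{-1}).$$
Suppose a statistic had error $o_p(n^{-1/2})$ in both games. By Step 1, in the first game it would be within $o(n^{-1/2})$ of both $\mathbb E_n\Delta(R_i;0)$ and $\mathbb E_n\Delta(R_i;\epsilon_n)$, with probability at least $1/2-o(1)$.

However, $|\dot\Delta(r;\epsilon)|\le C(1+|r|)$. The law of large numbers and Step 2 give
$$
\sqrt n\,\mathbb E_n\{\Delta(R_i;\epsilon_n)-\Delta(R_i;0)\}\to_pk\,E\dot\Delta(R;0)>0,
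$$
which is a contradiction. ∎

### A.7 Proof of Theorem 6

Here the receiver types are not sorted in advance. Define
$$
\omega_t(w;\theta)=\frac{\pi_t\Phi(a_t+bw)}{\sum_r\pi_r\Phi(a_r+bw)},\qquad M_K(\theta)=\Big(E\prod_{k=1}^K\omega_{y_k}(W;\theta)\Big)_{y\in\{1,\dots,S\}^K}.
$$
Since $\phi(z)/\Phi(z)\le C(1+|z|)$, we have $\nabla_\theta\omega=O(1+w^2)$, and $M_K$ is $C^1$. Since $\sum_t\omega_t=1$, $M_{K-1}$ is a linear function of $M_K$.

*Step 1: all moments together identify $\theta$.* The sequence $(M_K)$ determines the law of the bounded vector $\omega$. The vector $(\omega_t/\pi_t)_t$ is proportional to $q$, so it reveals the order of the types and $R_i$. Theorem 1(i) then determines $\theta$.

Suppose $\dot M_K=0$ for every $K$. Then the derivative of $Ef(\omega)$ vanishes for every polynomial $f$. By approximation in $C^1$, it vanishes for every $C^1$ function $f$.

For parameters near $\theta$, each coordinate of $\psi(R_i)$ vanishes unless $|W_i|\le C$. On that range the successive differences of the sorted $\omega_t/\pi_t$ are bounded away from zero. After multiplication by a smooth cutoff, each coordinate is therefore a $C^1$ function of $\omega$. Thus $\dot H=0$, and $\dot\theta=0$.

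*Step 2: finitely many moments suffice.* We claim that, for some $K$, $M_K$ is one-to-one on $\Theta$ and has a one-to-one derivative there.

If not, then for each $K$ there are distinct points with equal $M_K$, or there is a point and a unit vector annihilated by $DM_K$. The same equalities hold for all lower orders. Pass to a subsequence along which the points converge, together with the unit vectors or normalized differences. The limit is either a pair of distinct points with all moments equal, or a unit vector annihilated by every $DM_K$. Both contradict Step 1.

*Step 3: estimation.* For each respondent with at least $K$ names, draw $K$ of them in random order and record their types $y$. This is a sample without replacement from her true links, whatever the length of her list.

Let $N=(N_t)$ count her true links by type. Let $f_y(N)$ be the probability of $y$ given $N$, set to zero if $|N|=\sum_tN_t<K$. The probabilities $M_{K,n}(\theta)=(Ef_y(N))_y$ are known functions of $\theta$ and the type counts.

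We show that $M_{K,n}\to M_K$ in $C^1$. Convergence of the values follows from the law of large numbers and bounded convergence. Let $n_{it}$ be the number of other agents of type $t$. Differentiating the binomial law gives
$$
\partial_{z_t}E[f_y(N)\mid W]=n_{it}\,\phi(z_t)\,E\big[f_y(N'+\mathbf 1_t)-f_y(N')\mid W\big],\tag{8}
$$
where $N'$ has one fewer trial of type $t$ and $\mathbf 1_t$ is the $t$-th unit vector.

An added link enters the sample with probability at most $K/(1+|N'|)$, so this quantity bounds the difference in (8). Also,
$$E[(1+|N'|)^{-1}\mid W]\le E[(1+N_t')^{-1}\mid W]\le\frac1{n_{it}\Phi(z_t)}.$$
Hence (8) is bounded in absolute value by $K\phi(z_t)/\Phi(z_t)\le C(1+|W|)$.

For $W$ in a compact set, $N'/n$ concentrates exponentially around $(\pi_tq_t)_t$. Near that point, $f_y$ is a smooth function of $(N/n,1/n)$. So (8) converges to $\partial_{z_t}\prod_k\omega_{y_k}$, uniformly for $W$ in compact sets and $\theta$ near $\Theta$. Dominated convergence gives the $C^1$ convergence.

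The empirical frequencies of $y$ among senders of type $s$ are averages of independent bounded vectors with mean $M_{K,n}(\theta_s)$. Lemma 6 and the central limit theorem show that the minimum distance estimators of the $\theta_s$ are jointly root-$n$ asymptotically normal. Lemma 1 and the delta method give the result for $\beta$. ∎
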